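# Optimal Quantile Queries on the Union of Historical and Streaming Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A warehouse holds $n$ elements, loaded in $T$ batches, and $m$ further elements have been seen only by a streaming sketch. Singh, Srivastava and Tirthapura answer quantile queries on the union with rank error $\epsilon m$, using $O(\log T\cdot\log(\epsilon n/B)\cdot\log|U|)$ disk accesses for block size $B$ and universe $U$. Let $w$ be the word size, and assume that a block holds at least $4w^2$ words. We reduce the query cost to $O(\log T+\log_B(1/\epsilon))$ for every $m$, and to
$$O\left(1+\frac{\log T}{\log(\epsilon m)}+\log_B\frac1\epsilon\right)$$
once $\epsilon m\ge 256w^4$. The method is deterministic, has the same asymptotic loading cost, and uses memory that does not grow with $T$. We extend it to larger memory and loading budgets. In the range $\epsilon m\ge256w^4$, for equal batches of at least one block, we prove that the resulting tradeoff is optimal up to a constant factor. The lower bound holds in the cell-probe model, for randomized methods that process the live stream without using the disk.

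## 1 Introduction

For a set $D$ drawn from a totally ordered universe $U$, let $\mathrm{rank}(x,D)$ count the elements of $D$ that are at most $x$.

**DEFINITION 1.** *An element $e\in D$ answers the quantile query $r\in\{1,\dots,|D|\}$ with error $\delta$ if $|\mathrm{rank}(e,D)-r|\le\delta$.*

The $\phi$-quantile corresponds to $r=\lceil\phi|D|\rceil$. Monitoring systems often need quantiles of a long archive together with data that is still arriving. A sketch of the whole input has an error that grows with the archive. Singh, Srivastava and Tirthapura [21] showed that an index on the archive can make the error depend on the live stream alone. They left open how far the tradeoff between accuracy, memory and disk accesses can be improved. We determine this tradeoff, except when the permitted error and the loading budget are both very small.

### 1.1 Problem

We use the setting of [21]. The stream $\mathcal R$ of the current time step has $m$ elements and is processed in main memory. When the step ends, its elements are loaded into the warehouse as a batch. After $T$ steps the historical data $\mathcal H$ has $n$ elements. A query on $\mathcal T=\mathcal H\cup\mathcal R$, of size $N=n+m$, must be answered with error $\epsilon m$, where $0<\epsilon\le1$. In particular, the answer must be exact when $\epsilon m<1$.

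Ties are broken by arrival index, so elements are distinct. An element occupies $O(1)$ words of $w\ge2$ bits, and $N,T<2^w$. One disk access, or I/O, transfers $B$ words. Computation in memory is not charged. We take each batch to be sorted on delivery. The same sort is needed in [21], where it is charged a linear number of I/Os.

For a merge threshold $\kappa\ge2$ and a memory budget of $M$ words, put
$$L=1+\log_\kappa T,\qquad \Delta=\max\{1,\epsilon m\},\qquad \mu=\max\Big\{1,\frac m\Delta\Big\},\qquad \rho=\max\Big\{1,\frac n{M\Delta}\Big\}.$$
Note that $\mu\le1/\epsilon$. The ratio $\rho$ measures how far memory falls short of holding every $\Delta$-th historical element.

### 1.2 Contributions

Our upper bounds assume $B\ge(\kappa w)^2$, a condition that [21] does not impose. Taking $\kappa=2$ gives the bounds in the abstract.

- **Faster queries with less memory.** For constant $\kappa$, Theorem 1 compares with the main theorem of [21] as follows. The $O(\kappa B)$ words are merge buffers, which [21] does not count.

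| | Theorem 2 of [21] | This paper |
|---|---|---|
| Memory | $O(\epsilon^{-1}(\log(\epsilon m)+\kappa L))$ | $O(\epsilon^{-1}\log(2+\epsilon m)+\kappa B)$ |
| I/Os per step, amortized | $O(\frac n{BT}L)$ | $O(1+\frac n{BT}L)$ |
| Query, any $m$ | $O(L\log\frac{\epsilon n}B\log\lvert U\rvert)$ | $O(L+\log_B\frac1\epsilon)$ |
| Query, $\epsilon m\ge16(\kappa w)^4$ | the same | $O(1+\frac{\log T}{\log(\epsilon m)}+\log_B\frac1\epsilon)$ |

- **A general tradeoff.** Allow $M\ge\kappa B$ words beyond the stream sketch, and $\lambda\ge1$ times the loading cost. If $\lambda\Delta\ge16(\kappa w)^4$, a query takes
$$O\left(1+\frac{\log\min\{T,\rho\}}{\log(\lambda\Delta)}+\log_B\min\{\mu,\rho\}\right)\tag{1}$$
I/Os. Thus a larger permitted error is worth as much as a larger loading budget. One structure serves all values of $m$.

- **A matching lower bound.** Suppose also that batches have equal size at least $B$, and that the stream sketch fits in $M$ words. Then no method with the same resources improves on (1) by more than a constant factor, even with randomization and arbitrary encodings (Theorem 2 and Corollary 1).

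### 1.3 Related Work

The closest work is [21]. We keep its LSM-style [16] organization of the warehouse, its use of a stream sketch, and a reduced version of its in-memory summary. We replace its query algorithm, which searches every partition at each step of a binary search over $U$.

Greenwald and Khanna [11] summarize a stream in $O(\epsilon^{-1}\log(\epsilon m))$ words. Cormode and Veselý [8] proved this optimal for deterministic comparison-based summaries. Smaller sketches exist with randomization [14] or integer keys [13]. Applied to all of $\mathcal T$, such sketches need $\Omega(N/(\epsilon m))$ space to reach our accuracy. Chen and Song [7] precompute randomized sketches to speed up quantile queries in LSM stores. Ben Basat et al. [2] study rank and select with additive error on static sets and sliding windows.

Write-optimized dictionaries [3, 4] support searches in $O(\log N)$ I/Os at $O((\log N)/B)$ I/Os per insertion. B-trees with subtree counts and their lazy variants [19] support selection, but spend at least a constant number of I/Os per insertion. These bounds do not improve with the permitted error. Wang, Lu and Chen [22] show that selection is expensive if sorted runs carry no information about each other and are read in one forward scan. Our index has neither restriction.

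Our tools have known origins. Selection from sorted arrays through successively finer samples goes back to Frederickson and Johnson [9]; see [18] for an external-memory use. Our directory is a weight-balanced B-tree [1], and it plays the role of fractional cascading [6]. The first lower bound uses the chronogram method of Fredman and Saks [10], which also underlies the tight bounds for exact dynamic selection in [17]. The second uses round elimination [15, 20] and a reduction from pointer jumping to selection in the style of [5, 12]. What is new is an index whose fanout grows with the permitted error, and a proof that its dependence on error, memory and loading cost is optimal.

## 2 Approach

A query that visits every sorted partition of the warehouse needs about $\kappa L$ I/Os. Merging partitions more eagerly would reduce this number, but would make loading more expensive.

**Intuition.** If the permitted error is about $g$ per partition, the query needs only every $g$-th element. These samples are $g$ times cheaper to merge than the data, so we can merge them with a fanout polynomial in $g$. Since $m$ is unknown at loading time, we do this for a geometric sequence of values of $g$. The costs form a convergent series.

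The query must then search the remaining lists together. A directory over a much sparser sample gives an approximate position in all lists at once. Four rounds of reading, each with $O(1)$ I/Os per list, make these positions exact.

| Symbol | Meaning |
|---|---|
| $k=\kappa w$ | Bound on the number of partitions; we assume $B\ge k^2$ |
| $\gamma=\lceil\sqrt\lambda\rceil$ | Extra fanout paid for by the loading budget |
| $\sigma=\lceil\sqrt B\rceil$, $b=\sigma^4$ | Strides used for searching |
| HD, HS | The sorted partitions and their in-memory summary |
| $g$, $f$ | Stride and fanout of a class |
| $A$, $Z_s$ | The union of a class's lists, and of their $s$-samples |

The *$s$-sample* of a sorted list consists of its entries at positions $s,2s,3s,\dots$. Sorted arrays are indexed from 1. They take the value $-\infty$ at indices at most 0, and $+\infty$ past the end.

### 2.1 Processing Historical Data

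**Partitions.** A new batch enters level 0 of HD. Whenever a level has $\kappa$ partitions, they are merged into one partition of the next level. This is the scheme of [21], with the threshold shifted by one. Only partitions that survive to the end of a step are indexed. Let $s_P$ be the step that creates $P$, and let $n_t$ be the size of $\mathcal H$ after step $t$.

**LEMMA 1.** *At most $\min\{k,\kappa L\}$ partitions exist after any step. At most $T$ partitions are ever indexed, and their total size is at most $nL$. Partition $P$ is removed no later than step $\kappa s_P$. Maintaining HD takes $O(T+nL/B)$ I/Os in total.*

PROOF. There are at most $L\le w$ levels, and an element passes through each at most once. A step leaves one new partition. If $P$ is at level $\ell$, then $s_P\ge\kappa^\ell$, and $P$ is merged within $(\kappa-1)\kappa^\ell$ further steps. There are $O(T/\kappa)$ merges, each costing $O(\kappa)$ I/Os plus a scan of its output. ∎

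For each partition $P$, the summary HS keeps its $\lceil k|P|/M\rceil$-sample in memory. This sample is collected while $P$ is written.

**Classes.** A class has a stride $g$ and a fanout $f\ge k$. It stores the $g$-samples of all partitions, arranged in at most $k$ sorted lists. Partitions with $|P|<g$ take no part in it.

The *plain class* has $g=1$ and $f=k$. Each partition is one list, on disk.

For each integer $i\ge0$ with $\gamma2^i\ge k$, *class $i$* has
$$g=8^i,\qquad f=\gamma2^i.$$
Only $O(w)$ of these classes are nonempty. Class $i$ places the sample of $P$ by the first rule that applies.

1. $P$ is *small* if $|P|\le4^iM/k$. Its sample is a list of its own, in memory.
2. $P$ is *light* if $|P|\le n/(\kappa s_P)^2$. The samples of all light partitions form one list on disk.
3. Otherwise $P$ is *heavy*. The samples of heavy partitions with the same value of $\lfloor\log_f|P|\rfloor$ form one list on disk.

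Since $n$ only grows, the only possible change of status is from heavy to light. The arrival index of an element identifies its partition.

Every list is stored together with its $s$-samples for $s=\sigma,\sigma^2,\sigma^3,\sigma^4$. List lengths and addresses are kept in memory. Within a class, let $A$ be the sorted union of the lists, and let $Z_s$ be the sorted union of their $s$-samples. Thus $Z_1=A$. These unions are not stored as arrays. The *cut* of index $z$ in $Z_s$ is the vector that counts, for each list, its entries among $Z_s[1],\dots,Z_s[z]$.

**Directory.** The entries of $Z_b$ are called *markers*. Each class keeps its markers, labelled by list, in the leaves of a search tree. Leaves are at level 0, and the weight of a node is its number of leaves. A node at level $d$ has weight at most $4f^d$. Unless it is the root, it has weight at least $f^d$. Hence degrees are at most $4f$ and the height is at most $w$.

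An internal node stores a table. For each child, the table has a pointer, the child's smallest marker, and a vector counting by list the markers in the preceding children. The node also stores its total vector. Each entry occupies $O(1)$ blocks. A table whose children are at level $d$ has two further aids:

- an array giving the child that contains each marker whose index within the node is a multiple of $f^d$;
- the array of pairs (smallest marker, number of preceding markers), together with its $B^j$-samples for all $j\ge1$.

A table with $e$ entries can be built in $O(e)$ I/Os.

After a marker is inserted or deleted, we restore the weights from the bottom up. An underweight node is fused with an adjacent sibling. An overweight node at level $d$ then weighs at most $5f^d$, and its children weigh at most $4f^{d-1}\le f^d$. It can therefore be split into two nodes of legal weight. A root that splits receives a parent, and a root above level 1 with only one child is discarded. This rebuilds $O(1)$ tables per level, so a marker update takes $O(fw)$ I/Os.

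Two devices shorten a descent. First, nodes at levels $d$ with $f^{d-1}\ge n/M$ are held in memory. When growth of $n$ forces such a node to disk, we charge the write to the update that last built it. Second, if the root lies above level $\lceil2\log_fT\rceil$, we list all nodes of that level in one *top table*, as though they had a common parent. Starting from the root or from the top table, whichever is better, a descent meets
$$O\big(1+\log_f\min\{T,\ 1+n/M\}\big)\tag{2}$$
tables on disk.

**LEMMA 2.** *Consider a test on pairs $(z,Z_b[z])$ that needs no I/O and is passed by a prefix of the indices. Suppose the last passing index is known to lie in a given set of $Y$ consecutive integers. If a descent meets $D+1$ tables on disk, then this index, its marker and its cut can be found in $O(D+1+\log_BY)$ I/Os. In particular, the marker and cut of a given index can be found in $O(D+1)$ I/Os.*

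PROOF. Test the first marker, and return 0 if it fails. Otherwise, at each table, descend to the last child whose smallest marker passes. Adding the vectors along the path gives the index and the cut.

Consider a table whose children are at level $d$. Each child has weight at least $f^d$, so the first aid finds the child containing any given index in $O(1)$ I/Os. We can thus locate the range of children that meet the given interval. Its size $c_d$ is at most $2+Y/f^d$. The second aid supports a $B$-ary search of this range in $O(1+\log_Bc_d)$ I/Os.

The tables on disk have $d=D,\dots,0$. Let $d_0=\min\{D,\lfloor\log_fY\rfloor\}$. We have $c_d\le3$ for $d>d_0$, $c_{d_0}\le3Y/f^{d_0}$, and $c_d\le4f$ for $d<d_0$. Therefore $\prod_dc_d\le4^{D+1}Y$, and the bound follows. ∎

---
**Algorithm 1: Loading a batch**

1. Add the batch to HD, perform the merges, and update HS.
2. Compute the $8^i$-samples of the new partition, each from the previous one.
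3. In each class, remove the samples of deleted partitions, move those of partitions that have become light, and insert the sample of the new partition.
4. Carry out each change in line 3 by rewriting the affected list and its samples, deleting its old markers from the directory, and inserting its new markers.
5. Rebuild the top tables.
---

### 2.2 Processing Streaming Data

We run the Greenwald–Khanna algorithm with parameter $\epsilon/2$ and reset it after each step. We use the following guarantee [11]: in $O(\epsilon^{-1}\log(2+\epsilon m))$ words, the algorithm can return for each $j\in\{1,\dots,m\}$ an element $q_j\in\mathcal R$ with $|\mathrm{rank}(q_j,\mathcal R)-j|\le\epsilon m/2$.

Let $\widetilde{\mathcal R}$ be the multiset $\{q_1,\dots,q_m\}$, and let $\varphi(x)=\mathrm{rank}(x,\widetilde{\mathcal R})$. The sketch determines both without any I/O. By convention, $\varphi(-\infty)=0$ and $\varphi(+\infty)=+\infty$.

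**LEMMA 3.** *For every $x\in U$, $|\varphi(x)-\mathrm{rank}(x,\mathcal R)|\le\epsilon m/2$.*

PROOF. Let $\delta=\lfloor\epsilon m/2\rfloor$. If $j\le\mathrm{rank}(x,\mathcal R)-\delta$, then $q_j\le x$. If $j>\mathrm{rank}(x,\mathcal R)+\delta$, then $q_j>x$. ∎

### 2.3 Answering a Quantile Query

Let $i\ge0$ be the largest integer with $k(8^i-1)\le\epsilon m/2$. The query uses class $i$ if $\gamma2^i\ge k$, and the plain class otherwise. From here on, $g$, $f$, $A$ and $Z_s$ refer to the chosen class. Define
$$h=\begin{cases}1+\dfrac{\log\min\{T,\rho\}}{\log(\lambda\Delta)}&\text{if }\lambda\Delta\ge16k^4,\\[2mm] \kappa L&\text{otherwise.}\end{cases}\tag{3}$$

**LEMMA 4.** *The chosen class satisfies $k(g-1)\le\epsilon m/2$ and $\Delta\le16k^4g$. It has $O(h)$ lists on disk, and a descent of its directory meets $O(h)$ tables on disk.*

PROOF. The first inequality is immediate. Maximality of $i$ gives $\Delta\le16k\,8^i$.

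If the plain class is chosen, then $8^i<(k/\gamma)^3$. Hence $\lambda\Delta<16k^4$ and $h=\kappa L$. The claims follow from Lemma 1 and (2).

If class $i$ is chosen, then $\Delta\le16kg$, and so $\lambda\Delta\le16k\gamma^28^i\le16f^4\le f^6$. A heavy partition has size between $\max\{n/(\kappa T)^2,M/k\}$ and $n$. We also have $\kappa\le k\le f$ and $n/M\le\rho\Delta\le\rho f^6$. Thus the number of lists on disk and the quantity (2) are both $O(1+\log_f\min\{T,\rho\})$. This is $O(h)$ in the first case of (3) because $\lambda\Delta\le f^6$, and in the second because $f\ge\kappa$. ∎

Let $\mathcal S$ be the multiset consisting of $\widetilde{\mathcal R}$ and $g$ copies of each element of $A$. It is nonempty, since $g>1$ implies $m>0$. Put $r'=\min\{r,|\mathcal S|\}$.

**LEMMA 5.** *The $r'$-th smallest element $e$ of $\mathcal S$ belongs to $\mathcal T$ and answers query $r$ with error $\epsilon m$.*

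PROOF. Sampling loses at most $g-1$ from a rank within each partition, so for every $x$,
$$0\le\mathrm{rank}(x,\mathcal H)-g\cdot\mathrm{rank}(x,A)\le k(g-1).\tag{4}$$
In particular, $r'\ge r-k(g-1)$. Lemma 3 and (4) give
$$\mathrm{rank}(e,\mathcal T)\ge r'-\epsilon m/2\ge r-\epsilon m.$$
Fewer than $r'$ elements of $\mathcal S$ are smaller than $e$. Applying the same bounds to the predecessor of $e$ in $\mathcal T$, if there is one, gives
$$\mathrm{rank}(e,\mathcal T)-1\le r'-1+\epsilon m/2+k(g-1)\le r-1+\epsilon m.$$
If there is none, this upper bound is immediate. ∎

It remains to select exactly in $\mathcal S$. Say that index $z\ge1$ *passes at stride $s$* if
$$gsz+\varphi(Z_s[z])\le r'.$$
The passing indices form a prefix. Let $z_s$ be the last one, or 0 if there is none, and write $a=z_1$.

The copies of $A[j]$ occupy the $g$ positions of $\mathcal S$ that end at $gj+\varphi(A[j])$. Hence $e$ is $A[a]$ or $A[a+1]$ if one of these covers position $r'$. Otherwise $e$ is the $(r'-ga)$-th smallest element of $\widetilde{\mathcal R}$. It therefore suffices to find $a$, $A[a]$ and $A[a+1]$.

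#### 2.3.1 Narrowing the Search in Memory

**LEMMA 6.** *Without any I/O, we can find an interval of length $O(k^5\min\{\mu,\rho\})$ that contains $a$.*

PROOF. Since $0\le\varphi\le m$ on $U$ and $r'\le g|A|+m$, we have $\lfloor(r'-m)/g\rfloor\le a\le r'/g$. By Lemma 4, this interval has length $O(k^4\mu)$.

For a second interval, give each element of HS a weight equal to its sampling stride. Let $W(x)$ be the total weight of those that are at most $x$. Then $0\le\mathrm{rank}(x,\mathcal H)-W(x)\le kn/M$. Set $c(x)=W(x)/g-k$ and $E=k+\lceil kn/(Mg)\rceil$. By (4),
$$c(x)\le\mathrm{rank}(x,A)\le c(x)+E.$$
For $j\ge1$, let $y_j$ be the least element of HS with $c(y_j)\ge j$, or $+\infty$ if there is none. The inequalities above give $A[j]\le y_j\le A[j+E]$.

Let $\hat a$ be the largest $j$ with $gj+\varphi(y_j)\le r'$, or 0 if there is none. Since $A[\hat a]\le y_{\hat a}$ when $\hat a\ge1$, we have $\hat a\le a$. If $a>E$, then $y_{a-E}\le A[a]$, so $\hat a\ge a-E$. Thus $a\in[\hat a,\hat a+E]$, and $E=O(k^5\rho)$ by Lemma 4. We use the shorter interval. ∎

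#### 2.3.2 Accurate Response

Define the *filters* at stride $s$ to be $Z_s[z_s-4k]$ and $Z_s[z_s+4k]$.

**LEMMA 7.** *For each stride $s$, we have $sz_s\le a<s(z_s+k+1)$. If $s'\le s/2$, the filters at stride $s'$ lie between the filters at stride $s$.*

PROOF. There are at most $k$ lists, so an element $Z_s[z]$ has rank between $sz$ and $sz+k(s-1)$ in $A$. With our conventions for indices out of range, every integer $z$ satisfies
$$A[sz]\le Z_s[z]\le A[s(z+k)].$$
If $z_s\ge1$, the left inequality shows that $sz_s$ passes at stride 1. Since $z_s+1$ fails at stride $s$, the right inequality shows that $s(z_s+k+1)$ fails at stride 1. This proves the first claim. Using it at both strides, we obtain
$$Z_s[z_s-4k]\le A[a-3ks]\le A[a-(5k+1)s']\le Z_{s'}[z_{s'}-4k],$$
$$Z_{s'}[z_{s'}+4k]\le A[a+5ks']\le A[a+(3k-1)s]\le Z_s[z_s+4k].\qquad∎$$

---
**Algorithm 2: Answering query $r$**

1. Choose the class, and compute $r'$ and the interval of Lemma 6.
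2. Find $z_b$ in the directory. Fetch the filters at stride $b$ and their cuts.
3. For $s=\sigma^4,\sigma^3,\sigma^2,\sigma$, let $c,c'$ be the cuts of the filters at stride $s$, and let $s'=s/\sigma$.
   - From the $s'$-sample of each list $j$, read the entries whose positions in the list lie in $[c_js,\ (c'_j+1)s]$.
   - Compute $z_{s'}$, the filters at stride $s'$, and their cuts.
4. Return the $r'$-th smallest element of $\mathcal S$, using $a$, $A[a]$ and $A[a+1]$.
---

**LEMMA 8.** *Algorithm 2 returns the element of Lemma 5 in $O(h+\log_B\min\{\mu,\rho\})$ I/Os, using $O(B)$ words of working memory.*

PROOF. By Lemmas 6 and 7, $z_b$ lies in a known set of $Y=O(k^5\min\{\mu,\rho\})$ consecutive integers. Since $k\le B$, Lemmas 2 and 4 give the claimed bound for line 2. A filter whose index is out of range is infinite, and its cut follows from the list lengths.

Consider one round of line 3. In list $j$, entries at positions up to $c_js$ are at most the lower filter. Entries at positions from $(c'_j+1)s$ onward exceed the upper filter. The round therefore reads every entry of $Z_{s'}$ between the filters, and it determines the index and cut of each.

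By Lemma 7, these entries include all existing entries with indices within $4k$ of $z_{s'}$. We can thus test them to find $z_{s'}$, and then read off the next filters. The last round supplies $a$, $A[a]$ and $A[a+1]$.

Since $\sum_j(c'_j-c_j)\le8k$, a round reads at most $9k\sigma+k=O(B)$ entries. They form one contiguous piece per list, and only $O(h)$ lists are on disk. Each of the four rounds therefore takes $O(h)$ I/Os. ∎

### 2.4 Performance

**LEMMA 9.** *The first $T$ calls of Algorithm 1 take $O(T+\lambda nL/B)$ I/Os in total.*

PROOF. Lemma 1 covers line 1. In line 2 the sample sizes decrease geometrically, and samples with at most $B$ entries are handled in memory. The cost for partition $P$ is $O(1+|P|/B)$, which Lemma 1 also covers.

Suppose a list has at most $\ell$ entries before and after a change. Replacing its markers takes $O(\ell fw/b)$ I/Os. This is $O(\ell f/(kB))$, because $b\ge B^2\ge kwB$. If the list is on disk, rewriting it takes another $O(1+\ell/B)$ I/Os. Since $f\ge k$, the change costs
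$$O\big(\ell f/(kB)\big),\quad\text{plus }O(1)\text{ if the list is on disk.}\tag{5}$$
Each partition causes at most four changes per class. In the plain class, (5) is $O(1+|P|/B)$ per change, as required.

Now fix class $i$, where $f^2/g=\gamma^2/2^i$. We bound the contributions to (5) separately.

- *The constant term.* It arises only if $P$ is not small. Then $|P|>4^iM/k\ge2^iB/\gamma$, so the term is $O(\gamma|P|/(2^iB))$.
- *Small and heavy lists.* When $P$ enters or leaves such a list, $\ell\le kf|P|/g$. The first term of (5) is then $O(\gamma^2|P|/(2^iB))$.
- *The light list.* A partition in this list during step $t$ has $t\le\kappa s_P$ by Lemma 1, and hence size at most $n_t/t^2$. So $\ell\le kn_t/(gt^2)$. The step makes $O(k)$ changes to the list. Their first terms total $O(kfn_t/(gt^2B))=O(\gamma^2n/(2^it^2B))$.

Summing over partitions and steps, class $i$ costs $O(\gamma^2nL/(2^iB))$. The sum over $i$ is $O(\lambda nL/B)$.

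Finally, a top table built at step $t$ has at most $n_t/(gbt^2)$ entries. It is built by traversing the part of the tree above those nodes, at $O(1)$ I/Os per entry. The sum over all steps and classes is $O(n/B)$. ∎

**LEMMA 10.** *If $M\ge\kappa B$, the method uses $O(M)$ words apart from the stream sketch.*

PROOF. HS holds at most $M/k$ elements per partition. The small lists of class $i$ hold at most $4^iM/g=M/2^i$ elements in total.

A directory has at most $n/(gb)$ markers. The children of its in-memory nodes lie at levels $d$ with $f^d\ge n/M$, so there are $O(M/(gb))$ of them. Each needs $O(k)$ words, and the sum over classes is $O(M)$. List addresses and lengths take $O(kw)=O(B)$ words. Buffers take $O(\kappa B)$ words. ∎

Lemmas 5, 8, 9 and 10 give our main result.

**THEOREM 1.** *Let $\kappa\ge2$ be an integer, and let $\lambda\ge1$, $B\ge(\kappa w)^2$ and $M\ge\kappa B$. There is a deterministic comparison-based method that, given $r\in\{1,\dots,N\}$, returns $e\in\mathcal T$ with $|\mathrm{rank}(e,\mathcal T)-r|\le\epsilon m$. It uses $O(M+\epsilon^{-1}\log(2+\epsilon m))$ words of memory. It loads sorted batches of arbitrary sizes in $O(1+\lambda\frac n{BT}L)$ amortized I/Os per step. In the worst case, a query takes*
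$$O\big(\kappa L+\log_B\min\{\mu,\rho\}\big)$$
*I/Os. If $\lambda\Delta\ge16(\kappa w)^4$, a query takes*
$$O\left(1+\frac{\log\min\{T,\rho\}}{\log(\lambda\Delta)}+\log_B\min\{\mu,\rho\}\right)$$
*I/Os.*

For illustration, take $\lambda=1$ and $M=\max\{\kappa B,\lceil1/\epsilon\rceil\}$, and suppose the stream is at least as long as an average batch. Then $\rho\le T$. If also $\epsilon m\ge16(\kappa w)^4$ and $T$ is polynomial in $\min\{B,\epsilon m\}$, a query takes $O(1)$ I/Os.

## 3 Lower Bounds

We now allow arbitrary randomized methods. Disk blocks have $w$-bit addresses and may hold any encoding. Keys are integers of $O(w)$ bits. There are $T$ batches of $\eta$ elements each, so $n=T\eta$. We assume only the following.

1. At most $M$ words of memory are retained at the end of each step.
2. Loading the $T$ batches takes at most $\Lambda n/B$ I/Os in expectation, where $\Lambda\ge1$.
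3. No I/O is made while the live stream is being observed.
4. After any of the $T$ steps and a further stream of $m$ elements, each query is answered with error $\epsilon m$ with probability at least $2/3$, using at most $Q$ I/Os in expectation.

The method may remember the entire live stream.

Both proofs use units of $u=2\lfloor\epsilon m\rfloor+1\le3\Delta$ keys. Every valid answer to the query $c+\lfloor\epsilon m\rfloor+1$ has rank between $c+1$ and $c+u$, so a query can identify a unit exactly. Batches and streams are padded to the required size with keys larger than all others. Both bounds are trivial for $\rho=1$, so we assume $\rho=n/(M\Delta)>1$.

### 3.1 The Cost of Recent Batches

**LEMMA 11.** $Q+1=\Omega\big(\log\min\{T,\rho\}/\log(\Lambda\Delta w)\big)$.

PROOF. Let $\nu$ be the least multiple of $\eta$ that is at least $\max\{M,2wu\}$. For a sufficiently large constant $C$, set
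$$X=\frac n\nu,\qquad \beta=\lceil C\Lambda uw^2\rceil,\qquad K=\lfloor\log_\beta(X/8)\rfloor,\qquad N_0=\Big\lfloor\frac\nu{2wu}\Big\rfloor.$$
Then $X\ge\min\{T,\rho\}/(12w)$, $N_0\ge\nu/(4wu)$ and $K<w$. It suffices to prove $Q\ge K/30$ when $K\ge1$.

*Keys.* Take an ordered forest of complete $\beta$-ary trees with $N_0\beta^i$ nodes at level $i$, for $1\le i\le K$. The roots are at level 1. Give each node a *left range* of keys just before the keys of its subtree, and a *right range* just after them. Between its two ranges, each leaf has a *ruler* of $(K+1)u$ fixed keys. A universe of size $O(N^2)$ suffices. The rulers contain $N_0\beta^K(K+1)u\le n/2$ keys, and we load them in the first $\lceil T/2\rceil$ steps.

*Updates.* Each node has a bit, initially 0. A *visit* replaces its bit $x$ by a fresh uniform bit $x'$. It inserts $(1-x+x')u$ new keys into the left range and $(1+x-x')u$ into the right range. After $j$ visits, a node with current bit $x$ has $(j+x)u$ keys on the left and $(j-x)u$ on the right.

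Divide the remaining steps into rounds of $\nu$ elements. There are $J\ge X/4$ complete rounds. A round visits the next $N_0$ nodes of each level in cyclic order, which needs $2uKN_0\le\nu$ keys. Level $i$ thus has period $\beta^i$. The query follows round $\tau$, chosen uniformly from the integers in $(J/2,J]$. Note that $\tau>\beta^K$. The live stream consists of padding.

*Queries.* Fix a leaf, and let $S$ be the sum of the $K$ current bits on its path from the root. The number of keys before its ruler is $c+Su$, where $c$ depends only on the leaf and $\tau$. A valid answer to the query $c+Ku+\lfloor\epsilon m\rfloor+1$ lies in unit $K-S+1$ of the ruler, and so reveals $S$. We ask this query for a uniformly random leaf.

*Epochs.* Give round $\tau$ age 1, the previous round age 2, and so on. Epoch $i$ consists of the rounds with ages in $(\beta^{i-1},\beta^i]$. We show that, with probability at least $1/30$, the query reads a block last written in epoch $i$. These sets of blocks are disjoint, so summing over $i$ proves the lemma.

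Let $V$ be the set of level-$i$ nodes visited in epoch $i$. Then $|V|=N_0(\beta^i-\beta^{i-1})\ge N_0\beta^i/2$, and none of these nodes is visited again before the query. Let $\mathcal W$ consist of $\tau$, the method's random coins, and all random bits other than the current bits of $V$. Given $\mathcal W$, the latter bits are independent and uniform. Moreover, $\mathcal W$ determines the disk contents before epoch $i$.

Let $\Pi$ describe the memory after round $\tau$, together with the addresses and final contents of the blocks written in the last $\beta^{i-1}$ rounds. Any one write falls in this window for at most $\beta^{i-1}$ of the at least $X/8$ values of $\tau$. The expected number of such blocks is therefore at most $8\Lambda\nu\beta^{i-1}/B$. Since $M\le\nu$, a prefix-free encoding of $\Pi$ has expected length
$$O(\Lambda\nu w\beta^{i-1})=O(\Lambda uw^2N_0\beta^{i-1})\le0.01|V|$$
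for large $C$. Hence, given $\mathcal W$, the mutual information between $\Pi$ and the bit of a node of $V$ is at most $0.01$ on average. By Fano's inequality, any guess of the bit of a random $v\in V$ from $(\mathcal W,\Pi)$ is wrong with probability at least $0.4$.

One way to guess is to simulate the query for a random leaf below $v$. The simulation uses the memory and blocks in $\Pi$, and the contents from before epoch $i$ for all other blocks. It then subtracts the other bits on the path, which are part of $\mathcal W$. The guess is right whenever the real query is correct and reads no block last written in epoch $i$.

For a random leaf below $V$, such a block is therefore read with probability at least $0.4-1/3=1/15$. At least half of all leaves lie below $V$. ∎

### 3.2 The Cost of Locating the Stream

**LEMMA 12.** $Q+1=\Omega\big(\log\min\{\mu,\rho\}/\log(Bw)\big)$.

PROOF. The claim is trivial if $\mu=1$, so let $\mu=m/\Delta$.

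*A game.* In game $\Gamma_0$, Bob holds a uniform bit, which is the value of the game. Game $\Gamma_j$ consists of $t_j$ independent copies of $\Gamma_{j-1}$ and a uniform index that selects one of them. Its value is that of the selected copy. Alice holds the index when $j$ is odd, and Bob holds it when $j$ is even. The two players' inputs are independent.

Consider a protocol for $\Gamma_j$ with $j$ alternating messages, of $a_j,\dots,a_1$ bits in that order. The player without the index speaks first, and Alice announces the value at the end. We claim that the protocol succeeds with probability at most
$$\frac12+\sum_{l=1}^j\sqrt{a_l/t_l}.\tag{6}$$
This is the usual round elimination argument, and it is clear for $j=0$. For $j\ge1$, fix the coins. Let $Y_1,\dots,Y_{t_j}$ be the first speaker's inputs in the copies, and let $F$ be the first message. Independence gives $\sum_iI(Y_i;F)\le a_j$. By Pinsker's inequality, for uniform $i$ the distribution of $(i,Y_i,F)$ is within total variation distance $\sqrt{a_j/t_j}$ of the one in which $F$ is drawn independently.

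To play $\Gamma_{j-1}$, the players publicly draw $i$ and $F$, and place their inputs in copy $i$. The first speaker samples the other copies conditioned on $(Y_i,F)$, or arbitrarily if that pair is impossible. The other player samples the other copies independently. They then continue from the second message. This loses at most $\sqrt{a_j/t_j}$ in success probability, which proves (6) by induction.

*Parameters.* Let $q=\lceil12Q\rceil$ and $d=2q+1$. Put $t_d=(13d)^2Mw$, and $t_j=t=(13d)^2Bw$ for $j<d$.

*Encoding by keys.* A slot is a range of $u$ consecutive keys, which one designated player either fills or leaves empty. For $j<d$, we encode $\Gamma_j$ in $2\ell_j$ slots. Exactly $\ell_j$ of them are filled, a fixed number by each player. For a fixed $p_j$, the identity of the $p_j$-th filled slot reveals the value of the game.

For $\Gamma_0$, Bob fills one of two slots according to his bit, and $\ell_0=p_0=1$. For $\Gamma_j$, place the $t$ encoded copies in order, with $(t-1)\ell_{j-1}$ new slots on each side. The holder of index $i$ fills $(t-i)\ell_{j-1}$ new slots on the left and $(i-1)\ell_{j-1}$ on the right. Exactly $(t-1)\ell_{j-1}$ filled slots then precede copy $i$. The required properties hold with
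$$\ell_j=(2t-1)\ell_{j-1},\qquad p_j=(t-1)\ell_{j-1}+p_{j-1}.$$

*Simulation.* Suppose that $\ell_{d-1}u\le m$ and $t_d\ell_{d-1}u\le n$. To play $\Gamma_d$, place the $t_d$ encoded copies in order. Bob loads his keys from all copies as $\mathcal H$ and sends the final memory contents. Alice holds the index $i$, and uses her keys from copy $i$ alone as $\mathcal R$. She knows how many of Bob's keys precede that copy, so she can query its $p_{d-1}$-th filled slot.

Alice simulates the stream and the query. For each block read she sends an address, and Bob returns the block. She keeps her own writes locally. Stopping after $q$ reads adds at most $1/12$ to the error, by Markov's inequality. This gives a protocol with $d$ messages and success probability at least $7/12$. But (6) bounds that probability by $1/2+1/13$, a contradiction.

One of the two size conditions must therefore fail, so
$$(2t)^{d-1}\ge\ell_{d-1}>\min\Big\{\frac mu,\frac n{t_du}\Big\}\ge\frac{\min\{\mu,\rho\}}{3t}.$$
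If $d<w$, then $t\le169Bw^3$ and the lemma follows. If $d\ge w$, it follows from $\mu<2^w$. ∎

Together, the two lemmas prove the following.

**THEOREM 2.** *Every method satisfying conditions 1–4 has*
$$Q+1=\Omega\left(1+\frac{\log\min\{T,\rho\}}{\log(\Lambda\Delta w)}+\frac{\log\min\{\mu,\rho\}}{\log(Bw)}\right).$$

**COROLLARY 1.** *Suppose that $B\ge(\kappa w)^2$, $M\ge\max\{\kappa B,\epsilon^{-1}\log(2+\epsilon m)\}$ and $\lambda\Delta\ge16(\kappa w)^4$, and that batches have equal size at least $B$. Consider methods with $O(M)$ words of memory, total loading cost $O(\lambda nL/B)$, and no I/O while the live stream is observed. The least achievable value of $Q+1$ is*
$$\Theta\left(1+\frac{\log\min\{T,\rho\}}{\log(\lambda\Delta)}+\log_B\min\{\mu,\rho\}\right).$$

PROOF. The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $\Lambda=O(\lambda w)$. Since $w\le\lambda\Delta$ and $w\le B$, the two denominators are $O(\log(\lambda\Delta))$ and $O(\log B)$. A constant factor in $M$ changes the expression by only $O(1)$. ∎

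## 4 Conclusion

The error permitted by the live stream can be used to merge samples of the archive much more eagerly than the archive itself. For $B\ge(\kappa w)^2$, this replaces the product of three logarithms in [21] by a sum of two terms, at the same asymptotic loading cost. Under the conditions of Corollary 1, both terms are necessary.

Our bounds do not match when $\lambda\Delta<16(\kappa w)^4$. For constant $\kappa$ and $\rho\ge T$, a factor of $O(\log w)$ remains in the first term. We have not optimized constants or the assumption on $B$, and an experimental evaluation is left to future work.
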